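# RATER HETEROGENEITY MAKES SELECTIVE PREFERENCE LEARNING AN ARITHMETIC PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Do $r+2$ scores still reveal a preference when raters withhold answers in different ways? Only if each rater is asked often enough, and how often depends on the arithmetic of the scores. We study one-protocol exponential-tilt feedback with a common utility and known base weights. Each rater has a private response logit of degree at most $r$, where $r\ge1$, drawn from an unknown compactly supported population, and gives $m$ conditionally independent judgments. We identify a threshold $m_\star$. Below it, every population with a density has exact opposite-decision aliases at small gaps. At $m_\star$, information is quadratic near the decision boundary for populations outside one hyperplane. At $2m_\star$, it is quadratic for every population with a density. The threshold lies between $\ell+1$ and $2\ell-1$, where $\ell$ is the size of the smallest Prouhet–Tarry–Escott solution among the scores. With $r+2$ scores it is $2^{r+1}-1$ for equal spacing, $2r+1$ for the uniquely optimal Chebyshev scale, and infinite for almost every scale. For almost every scale of $J\ge r+2$ scores, small utilities, and a population density bounded below on a ball, the largest unresolved utility gap is $\exp(-m^{(J-1)/r+o(1)})$.

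## 1 INTRODUCTION

Anonymous (2027), called the source paper below, studies a scored judgment that is reported with a probability whose logit is an unknown degree-$r$ polynomial of the score. At a category-independent response baseline, $r+2$ scores are necessary and sufficient to identify the sign of a small utility $\Delta$. The information then has order $\Delta^{2(r+1)}$, and the spacing of the scores affects only its constant.

That analysis assigns the same response polynomial to every observation. Platforms pool raters who need not share one. The natural remedy is to collect several judgments from each rater, and we determine how far this remedy extends the support threshold. Already for an affine logit and a scored tie, the answer is irregular. The scale $(-1,0,1)$ has threshold 3, the scale $(-1,0,1.01)$ has threshold 401, and $(-1,0,\sqrt2)$ has no finite threshold.

We prove three theorems. *First*, the required number of judgments is the least degree of a polynomial relation among a rater's response probabilities. Below that degree no procedure works, however many raters it recruits. *Second*, we compute the degree exactly for $r+2$ scores, and within a factor of two for all scales, in terms of equal sums of powers. *Third*, for almost every scale, where no relation exists, we find the sharp exponent at which the unresolved gap shrinks.

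The closest methods come from panel econometrics. Bonhomme (2012) removes individual effects through moment conditions. Dano et al. (2025) use integer differencing vectors to identify logit panels with individual polynomial trends, where the trend variable is observed. Here the score is hidden whenever the rater declines, and our lower bounds apply to all procedures. Aiyer & Shao (2026) study repeated comparisons when preferences themselves vary across users. Chernozhukov et al. (2013) obtain exponential shrinkage of identified sets in panels, and Dhaene & Weidner (2023) construct approximate moment conditions when exact ones fail to exist. Our third theorem gives a superexponential rate with a matching lower bound for selective response. Appendix A credits the borrowed techniques.

## 2 PANEL EXPERIMENT AND THE RELATION THRESHOLD

Fix $r\ge1$, $J\ge r+2$, scores $y_1<\dots<y_J$, and known positive weights $\omega_j$ summing to one. Put

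$$p_u(j)=\omega_je^{uy_j-\psi(u)},\qquad \psi(u)=\log\sum_j\omega_je^{uy_j},\qquad V=\operatorname{span}\{\mathbf 1,\mathbf y,\dots,\mathbf y^r\}\subset\mathbb R^J .$$

Operations on vectors are coordinatewise, and $\sigma(t)=(1+e^{-t})^{-1}$. A rater with response logit $q\in V$ produces the complete law

$$P_{u,q}(j)=p_u(j)\sigma(q_j),\qquad P_{u,q}(\perp)=1-\sum_jP_{u,q}(j).$$

This is the source model, with the intercept absorbed into $q$.

Let $\mathcal Q\subset V$ be compact with nonempty interior in $V$, and let $u\in[-u_0,u_0]$. A *population* is a probability law $\Pi$ on $\mathcal Q$. It is *diffuse* if it has a Lebesgue density on $V$. Each independent rater draws $q\sim\Pi$ once and supplies a panel of $m$ observations, with law

$$P^m_{u,\Pi}=\int P_{u,q}^{\otimes m}\,d\Pi(q).\tag{1}$$

Two models with the same panel law are *aliases*. A sequential rule is $\delta$-correct on a class if, at every model of the class with $u\ne0$, it stops almost surely and returns the sign of $u$ with probability at least $1-\delta$. We take $\delta<1/2$ and write $\tau$ for the number of raters used.

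Call a real polynomial $F(s_1,\dots,s_J)$ a *relation* if $F(\sigma(q))=0$ for all $q\in V$. Define

$$m_\star=\min\{\deg F:\ F\ne0\text{ is a relation}\},\qquad \min\varnothing=\infty .$$

This number depends only on the scores and on $r$. We say that $\Pi$ is *separated with constant $c>0$* if

$$\|P^m_{u,\Pi}-P^m_{v,\Pi'}\|_1\ge c|u-v|\quad\text{for all }u,v\in[-u_0,u_0]\text{ and all populations }\Pi'.\tag{2}$$

**Theorem 1 (A: Panel threshold).**

(i) Suppose $m<m_\star$ and $\Pi$ is diffuse. There is $\Delta_0>0$ such that, whenever $|u-v|\le\Delta_0$, some population $\Pi'$ with $\frac12\Pi\le\Pi'\le\frac32\Pi$ satisfies $P^m_{v,\Pi'}=P^m_{u,\Pi}$. Hence no rule is $\delta$-correct on the diffuse models.

(ii) Suppose $m\ge m_\star$. There is a real-analytic function $\Phi\not\equiv0$ on $V$ with the following property. For each $b>0$ and all sufficiently small $u_0$, the populations with $|\int\Phi\,d\Pi|\ge b$ are separated with a common constant.

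(iii) Suppose $m\ge2m_\star$. For every $u_0$, every diffuse population is separated, with a constant that may depend on it.

On the class in (ii), and on the class in (iii), there is a $\delta$-correct rule such that, at $|u|=\Delta\le1$,

$$\mathbb E\tau=O\!\left(\Delta^{-2}\{\log(1/\delta)+\log\log(3/\Delta)\}\right).\tag{3}$$

The constant depends on $m$, the fixed experiment, and the separation constant. Every $\delta$-correct rule on either class has $\mathbb E\tau=\Omega(\Delta^{-2}\,\mathrm{kl}(1-\delta,\delta))$, where $\mathrm{kl}$ is binary relative entropy.

Part (i) holds however tightly $\Pi$ is concentrated around the source paper's baseline. In part (ii), the condition on $\Pi$ is automatic when $\mathcal Q$ is a small ball around a point where $\Phi\ne0$, which is almost every point.

A panel reveals exactly the moments of degree at most $m$ of a rater's answer probabilities. Without a relation of that degree, reweighting $\Pi$ can move these moments in every direction. The converse requires more, because a relation could hold at the wrong utility too. We exclude this by combining a utility change with the symmetry $\sigma(-q)=\mathbf 1-\sigma(q)$. The two generate translations, which would lower the degree of a minimal relation. Appendix B gives the proof.

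## 3 EXACT SCORE–PANEL PHASE DIAGRAM

Define

$$\ell=\min\{\tfrac12\|c\|_1:\ c\in\mathbb Z^J\cap V^\perp,\ c\ne0\}.$$

Equivalently, $\ell$ is the least size of two different multisets of scores, equal in size, whose power sums agree through degree $r$. Such a pair is a Prouhet–Tarry–Escott solution (Borwein & Ingalls, 1994).

**Theorem 2 (B: Arithmetic of the threshold).**

(i) For every scale, $\ell\ge r+1$ and
$$\ell+1\le m_\star\le2\ell-1.\tag{4}$$
For Lebesgue-almost every scale, both quantities are infinite.

(ii) If $J=r+2$, then $m_\star=2\ell-1$. Equally spaced scores give $m_\star=2^{r+1}-1$. The smallest value among scales of this size is $2r+1$. It is attained exactly by affine images of the Chebyshev extreme points $\{\cos(\pi j/(r+1)):0\le j\le r+1\}$.

(iii) For $r=1$, there are integer scales with arbitrarily large finite $\ell$ and $m_\star\le\ell+2$.

Write $c=c^+-c^-$ for the positive and negative parts of an integer vector in $V^\perp$. The upper bound in (4) comes from the relation

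$$B_c(s)=s^{c^+}(\mathbf 1-s)^{c^-}-s^{c^-}(\mathbf 1-s)^{c^+},\tag{5}$$

in multi-index notation. Its top-degree terms cancel. For the scale $(-1,0,1)$ and $r=1$, it is the cubic

$$s_1s_3-s_2^2-2s_1s_2s_3+s_2^2(s_1+s_3).$$

Part (iii) shows that other relations can have roughly half the degree of every relation of the form (5). The lower bound therefore has to cover arbitrary polynomials. Its proof extracts two multisets from the leading coefficient at a complex pole.

For $r=1$ and the scale $(-1,0,k/l)$, with coprime positive integers $k,l$, the primitive vector is $(k,-k-l,l)$. Thus $m_\star=2(k+l)-1$, which gives the finite examples in the introduction. For $r=3$, the usual five-point scale has threshold 15, while $(-1,-1/\sqrt2,0,1/\sqrt2,1)$ has threshold 7.

### 3.1 LONGER EQUALLY SPACED SCALES

Additional categories can substitute for repeated judgments, but many are needed.

**Corollary 3.** For $J$ equally spaced scores and $k=r+1$,

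$$\frac12\exp\!\left(\frac{k^2}{\pi eJ}\right)<m_\star<J\left(\frac{eJ}{k}\right)^{k^2/(J-k)}.\tag{6}$$

If $J=O(r)$, the threshold is at least exponential in $r$. A polynomial threshold requires $J=\Omega(r^2/\log r)$, and $J=(r+1)^2$ suffices. Appendix C proves Theorem 2 and the corollary.

## 4 FINITE-GAP RESOLUTION WITHOUT A RELATION

When $m_\star=\infty$, every finite panel leaves some gap unresolved. The next theorem determines its size on a logarithmic scale. Put

$$\kappa=\frac{J-1}{r}>1.$$

**Theorem 4 (C: Sharp resolution exponent).** For Lebesgue-almost every scale the following holds. Let $\Pi$ have a density bounded below by a positive constant on some ball of $V$. There is $u_0>0$ such that, for every $\eta>0$, all sufficiently large $m$, and all $u,v\in[-u_0,u_0]$:

(i) if $|u-v|\le\exp(-m^{\kappa+\eta})$, then $P^m_{v,\Pi'}=P^m_{u,\Pi}$ for some $\Pi'$ with $\frac12\Pi\le\Pi'\le\frac32\Pi$;

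(ii) if $|u-v|\ge\exp(-m^{\kappa-\eta})$, then $P^m_{v,\Pi'}\ne P^m_{u,\Pi}$ for every population $\Pi'$.

Consequently, the shortest panel at which the true utility $\Delta$ has no wrong-decision alias has length

$$m=\{\log(1/\Delta)\}^{\,r/(J-1)+o(1)},\qquad \Delta\downarrow0.\tag{7}$$

The exponent comes from a dimension count. A panel supplies about $m^{J-1}$ exponential moments of fixed total degree. They can be combined to vanish to order about $m^{(J-1)/r}$ in the $r$ nonconstant nuisance directions. A Diophantine estimate shows that no combination is substantially smaller, which proves (i). For (ii), we convolve the two matching measures with themselves. One convolution stays in $V$, while the other acquires a density in $\mathbb R^J$, and the highly vanishing combination separates them. Appendix D gives the details.

## 5 WHAT SURVIVES RATER HETEROGENEITY?

The source paper's coefficient varies continuously with distinct scores. The panel threshold does not, as Table 1 shows.

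| Scale | Judgments per rater, $m_\star$ |
|---|---|
| $r+2$ Chebyshev extreme points | $2r+1$ |
| $r+2$ equally spaced scores | $2^{r+1}-1$ |
| $J$ equally spaced scores | more than $\frac12\exp\{(r+1)^2/(\pi eJ)\}$ |
| Any scale | at least $r+2$ |
| Almost every scale | infinite; see (7) for a fixed gap |

Table 1: Every row meets the source paper's support condition $J\ge r+2$.

### 5.1 SCOPE AND DESIGN IMPLICATIONS

These results do not contradict the source theorem, whose population is a point mass. They use a logistic link, a common utility, known weights, and conditionally independent judgments. The alias gap in Theorem 1(i) can be very small for long panels. Theorem 4 concerns identification and does not bound the number of raters.

Two questions remain open. For $m_\star\le m<2m_\star$, we do not classify the diffuse populations with $\int\Phi\,d\Pi=0$. For $r\ge2$, we do not know whether a scale with more than $r+2$ scores can have threshold below $2r+1$.

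The obstruction is specific to one protocol. Suppose each rater answers once under each of two exactly valid protocols with known logit offsets $a_1\ne a_2$, and put $\varrho=e^{a_1-a_2}$. The odds-ratio identity of Rasch (1960) gives, for the two observations $O_1,O_2$,

$$p_u(j)\{\Pr(O_1=j)-\varrho\Pr(O_2=j)\}=(1-\varrho)\Pr(O_1=O_2=j).$$

This determines $u$ on every scale. A valid protocol varied within each rater can therefore replace an arbitrarily long one-protocol panel.

## REFERENCES

S. Aiyer and H. Shao. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.

Anonymous. Selective preference feedback changes the information order. Submission to ICLR, 2027.

E. Bombieri and J. Vaaler. Polynomials with low height and prescribed vanishing. In *Analytic Number Theory and Diophantine Problems*, Birkhäuser, 1987.

S. Bonhomme. Functional differencing. *Econometrica*, 80, 2012.

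P. Borwein, T. Erdélyi, and G. Kós. Littlewood-type problems on [0,1]. *Proc. London Math. Soc.*, 79, 1999.

P. Borwein and C. Ingalls. The Prouhet–Tarry–Escott problem revisited. *Enseign. Math.*, 40, 1994.

R. Bose and S. Chowla. Theorems in the additive theory of numbers. *Comment. Math. Helv.*, 37, 1962.

G. Chamberlain. Binary response models for panel data: Identification and information. *Econometrica*, 78, 2010.

V. Chernozhukov, I. Fernández-Val, J. Hahn, and W. Newey. Average and quantile effects in nonseparable panel models. *Econometrica*, 81, 2013.

D. Coman and E. Poletsky. Polynomial estimates, exponential curves and Diophantine approximation. *Math. Res. Lett.*, 17, 2010.

K. Dano, B. Honoré, and M. Weidner. Binary choice logit models with general fixed effects for panel and network data. arXiv:2508.11556, 2025.

G. Dhaene and M. Weidner. Approximate functional differencing. arXiv:2301.13736, 2023.

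S. Kadyrov and M. Lawrence. Bernstein–Walsh inequalities in higher dimensions over exponential curves. arXiv:1412.1668, 2014.

R. Kannan and L. Lovász. Covering minima and lattice-point-free convex bodies. *Ann. of Math.*, 128, 1988.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

G. Rasch. *Probabilistic Models for Some Intelligence and Attainment Tests*. 1960.

## A LITERATURE POSITIONING AND BORROWED TOOLS

Relations are functional-differencing moments in the sense of Bonhomme (2012), and (5) adapts the conditional-logit cancellation of Rasch (1960) and Dano et al. (2025). Producing aliases by perturbing a mixing law follows the reasoning of Chamberlain (2010). The integer-polynomial estimates behind Corollary 3 are classical in kind (Bombieri & Vaaler, 1987; Borwein et al., 1999), and we include short proofs.

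Coman & Poletsky (2010) and Kadyrov & Lawrence (2014) relate polynomial estimates on exponential curves to Diophantine approximation. Inequality (12) below is a higher-dimensional analogue with less precise logarithmic factors. The use of a highly vanishing auxiliary function also comes from that literature.

We claim as new the threshold for selective response, its exact values and bounds, and the two-sided resolution exponent.

## B PROOF OF THEOREM 1

Write $\lambda=p_u/p_v\in(0,\infty)^J$ and $d=u-v$. The entries of $\lambda$ are distinct when $d\ne0$.

### B.1 MOMENTS AND ALIASES

**Lemma 5.** Let $F$ range over polynomials of degree at most $m$.

(a) The equality $P^m_{u,\Pi}=P^m_{v,\Pi'}$ holds if and only if, for every $F$,
$$\int F(\lambda\sigma(q))\,d\Pi=\int F(\sigma(q))\,d\Pi'.\tag{8}$$
In general, the two sides differ by at most $C\|P^m_{u,\Pi}-P^m_{v,\Pi'}\|_1$. The constant is uniform over $u,v\in[-u_0,u_0]$ and bounded sets of $F$.

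(b) Put $L(F)=\int\{F(\lambda\sigma(q))-F(\sigma(q))\}\,d\Pi$. If
$$|L(F)|\le\tfrac12\int|F(\sigma(q))|\,d\Pi\quad\text{for every }F,\tag{9}$$
then (8) holds for a population with $\frac12\Pi\le\Pi'\le\frac32\Pi$.

*Proof.* For $F=s_{j_1}\cdots s_{j_k}$, each side of (8) is the probability that the panel begins with $j_1,\dots,j_k$, divided by $\prod_ip_v(j_i)$. Exchangeability and inclusion–exclusion recover all panel probabilities from these. This proves (a).

Under (9), the Hahn–Banach theorem in $L^1(\Pi)$ gives $f$ with $|f|\le1/2$ and $L(F)=\int F(\sigma(q))f(q)\,d\Pi$. Since $L(1)=0$, the measure $\Pi'=(1+f)\Pi$ is a population. It satisfies (8). □

### B.2 MINIMAL RELATIONS DETECT THE UTILITY

Suppose $m_\star<\infty$. Let $\mathcal I$ be the nonzero vector space of relations of degree at most $m_\star$.

**Lemma 6.** If $\lambda\in(0,\infty)^J$ has distinct entries, then $F(\lambda s)\notin\mathcal I$ for some $F\in\mathcal I$. If $w\in\mathbb R^J$ has distinct entries and $E_w=\sum_jw_js_j\partial_j$, then $E_wF\notin\mathcal I$ for some $F\in\mathcal I$.

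*Proof.* Since $\mathcal I$ is finite-dimensional, the invertible affine substitutions preserving it form a group. This group contains $R(s)=\mathbf 1-s$, because $\sigma(-q)=\mathbf 1-\sigma(q)$. Suppose it also contains $\Lambda(s)=\lambda s$. Then it contains

$$R\Lambda R\Lambda^{-1}(s)=s+\mathbf 1-\lambda .$$

By conjugation, it contains translation by each vector $b_k=\lambda^k(\mathbf 1-\lambda)$, $k\ge0$.

For $F\in\mathcal I$, the relation $F(s+b_k)-F(s)$ has degree below $m_\star$ and is therefore zero. A polynomial with period $b_k$ is constant in that direction. By the Vandermonde determinant, the $b_k$ span every coordinate vector $e_j$ with $\lambda_j\ne1$. Thus $F$ depends on at most one coordinate. That coordinate of $\sigma(q)$ takes all values in $(0,1)$, so $F=0$. This contradicts $\mathcal I\ne\{0\}$.

If $E_w$ preserved $\mathcal I$, so would its exponential, which is substitution by $s\mapsto e^ws$. The first assertion excludes this. □

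### B.3 THE THREE REGIMES

*Part (i).* When $m<m_\star$, a nonzero $F$ of degree at most $m$ gives a nonzero analytic function $F\circ\sigma$ on $V$. Its zero set is Lebesgue-null. Hence $\int|F\circ\sigma|\,d\Pi$ is a norm on this finite-dimensional polynomial space. In that norm, $L$ has operator norm $O(|d|)$, so Lemma 5(b) applies for small $|d|$.

Taking $v=-u$ gives two diffuse models with opposite decisions and identical data laws. No rule can be correct at both with probability above $1/2$.

*Part (ii).* Put $E_v=E_{\mathbf y-\psi'(v)\mathbf 1}$. For $F\in\mathcal I$, Taylor expansion in $u$ gives

$$F(\lambda\sigma(q))=d\,(E_vF)(\sigma(q))+O(d^2),\tag{10}$$

uniformly for $q\in\mathcal Q$ and bounded $u,v$. By Lemma 6, choose $F$ such that $\Phi=(E_0F)\circ\sigma\not\equiv0$.

If $|\int\Phi\,d\Pi|\ge b$ and $u_0$ is small, the integral of (10) has modulus at least $b|d|/2$. The right side of (8) is zero for every $\Pi'$. Lemma 5(a) gives (2).

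*Part (iii).* Let $F_1,\dots,F_K$ be a basis of $\mathcal I$. The polynomial $H_v=\sum_kF_k\,E_vF_k$ is a relation of degree at most $2m_\star$, and

$$\int H_v(\lambda\sigma(q))\,d\Pi=d\sum_k\int(E_vF_k)^2(\sigma(q))\,d\Pi+O(d^2).$$

The coefficient of $d$ is continuous in $v$. It is positive by Lemma 6 and diffuseness. Lemma 5(a) therefore proves (2) for $|d|\le d_0$, for some $d_0>0$.

For $|d|\ge d_0$, use the relation $\sum_kF_k^2$. Its integral at $\lambda\sigma(q)$ is positive by Lemma 6 and continuous in $(u,v)$. Compactness bounds it away from zero, which completes (2).

*Sample bounds.* Let $K_0=(J+1)^m$. After $2^k$ raters, $k\ge1$, form the empirical panel law $\widehat P_k$ and set

$$\beta_k^2=2^{1-k}\{K_0\log2+\log(2k^2/\delta)\}.$$

Return $+$ if the $\ell_1$ distance from $\widehat P_k$ to all laws with $v\le0$ exceeds $\beta_k$. Otherwise, return $-$ if the corresponding condition holds for $v\ge0$. If neither holds, continue.

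Hoeffding's inequality and a union bound over events give

$$\Pr(\|\widehat P_k-P\|_1\ge t)\le2^{K_0}\exp(-2^{k-1}t^2).$$

Thus the error probability is at most $\sum_k\delta/(2k^2)<\delta$. Under (2), the true law is at distance at least $g=c\Delta$ from the wrong side. Once $\beta_k\le g/2$, the probability of continuing past stage $k$ is at most $2^{K_0}\exp(-2^kg^2/8)$. Summing these tails proves termination and (3).

Finally, data processing from the latent judgments gives $D_{\rm KL}(P^m_{u,\Pi}\|P^m_{-u,\Pi})\le Cm\Delta^2$. The change-of-measure inequality $\mathbb E\tau\cdot D_{\rm KL}\ge\mathrm{kl}(1-\delta,\delta)$ (Kaufmann et al., 2016) gives the lower bound. □

## C PROOFS OF THE ARITHMETIC RESULTS

### C.1 THEOREM 2(i)

By Newton's identities, multisets of size at most $r$ with equal power sums through degree $r$ coincide. Hence $\ell\ge r+1$. For each nonzero integer vector $c$, the equation $\sum_jc_jy_j=0$ defines a null set of scales. Hence $\ell=\infty$ almost everywhere.

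Let $c\in\mathbb Z^J\cap V^\perp$ have $\|c\|_1=2\ell$. Since $\langle c,q\rangle=0$ and $\sigma(q_j)/(1-\sigma(q_j))=e^{q_j}$, the polynomial $B_c$ is a relation. Both $c^+$ and $c^-$ have total mass $\ell$, so the terms of degree $2\ell$ cancel. The terms of degree $2\ell-1$ are

$$(-1)^\ell s^{c^++c^-}\sum_jc_j/s_j\ne0 .$$

Thus $\deg B_c=2\ell-1$, which proves the upper bound.

For the lower bound, let $F\ne0$ be a relation. Let $k$ be the least index on which it depends, and write

$$F=s_k^{\,p}F_1(s_{k+1},\dots,s_J)+\text{lower powers of }s_k,$$

where $p\ge1$ and $F_1\ne0$. Then $\deg F_1\le\deg F-1$. The identity $F(\sigma(q))=0$ extends to complex $q$ away from the poles.

Put $w_j=y_j-y_k$, so $w_j>0$ for $j>k$. For a real polynomial $g$ of degree at most $r-1$ and large $t$, substitute

$$q_j=i\pi+\varepsilon+w_j\{g(y_j)-t\}.$$

As $\varepsilon\to0$, the coordinate $s_k$ diverges and the later coordinates converge. Dividing by $s_k^{\,p}$ gives

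$$F_1\!\left(\Big(\frac{-x_j}{1-x_j}\Big)_{j>k}\right)=0,\qquad x_j=e^{w_j\{g(y_j)-t\}}.$$

Write $F_1=\sum_\alpha f_\alpha s^\alpha$. Let $\mathcal A$ be the set of exponents with $f_\alpha\ne0$ that minimize $\langle\alpha,w\rangle$. The leading term as $t\to\infty$ yields

$$\sum_{\alpha\in\mathcal A}(-1)^{|\alpha|}f_\alpha\exp\Big(\sum_j\alpha_jw_jg(y_j)\Big)=0\quad\text{for all }g,$$

where $|\alpha|=\sum_j\alpha_j$. Exponentials of distinct linear forms are linearly independent. Hence two different $\alpha,\beta\in\mathcal A$ define the same linear form in $g$.

The nonzero integer vector $c=\alpha-\beta+(|\beta|-|\alpha|)e_k$ is orthogonal to $\mathbf 1$ and to every $(\mathbf y-y_k\mathbf 1)g(\mathbf y)$. It therefore lies in $V^\perp$, and

$$\ell\le\tfrac12\|c\|_1\le\max(|\alpha|,|\beta|)\le\deg F-1 .\qquad\square$$

### C.2 THEOREM 2(ii)

When $J=r+2$, the space $V^\perp$ is spanned by the vector with entries $1/\prod_{i\ne j}(y_j-y_i)$. These entries are nonzero and alternate in sign. If the line contains no nonzero integer vector, part (i) applies. Otherwise let $c$ be its primitive integer vector.

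On $\Omega=(\mathbb C\setminus\{0,1\})^J$, put $x=s/(\mathbf 1-s)$. There $B_c$ is a nonvanishing function times $x^c-1$. Its gradient is therefore nonzero at each of its zeros in $\Omega$.

At such a zero, write $x=e^z$, so that $\langle c,z\rangle\in2\pi i\mathbb Z$. Since $c$ is primitive, adding a vector in $2\pi i\mathbb Z^J$ makes $\langle c,z\rangle=0$. Thus $s=\sigma(z)$ with $z$ in the complexification of $V$, and every relation vanishes at $s$.

Each of $s_j$ and $1-s_j$ divides exactly one term of (5), so neither divides $B_c$. The zero set of each irreducible factor of $B_c$ therefore meets $\Omega$ densely, and each factor is simple. By the Nullstellensatz, $B_c$ divides every relation. Hence $m_\star=2\ell-1$.

For equal spacing, the entries of $c$ are $(-1)^j\binom{r+1}{j}$, $0\le j\le r+1$, which gives $\ell=2^r$.

For the Chebyshev polynomial $T_{r+1}$, the roots of $T_{r+1}-1$ and $T_{r+1}+1$ are two multisets of extreme points. Their power sums agree through degree $r$, so $\ell=r+1$.

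Conversely, suppose $\ell=r+1$. The monic real-rooted polynomials $f_\pm(t)=\prod_j(t-y_j)^{c_j^\pm}$ differ by a nonzero constant. A multiple root of one is a critical point, but not a root, of the other. For a real-rooted polynomial, such a critical point is simple and lies strictly between the extreme roots. Hence $|c_j|\le2$ for all $j$, and $|c_1|=|c_J|=1$.

Since $\|c\|_1=2r+2$, all interior entries have modulus two. Thus $f_+f_-\le0$ on $[y_1,y_J]$. The degree-$(r+1)$ polynomial $(f_++f_-)/(f_+-f_-)$ is bounded by one in modulus there, and it alternates between $\pm1$ at the $r+2$ scores. By equioscillation, it is the Chebyshev polynomial of that interval up to sign. □

### C.3 THEOREM 2(iii)

For $h\ge2$ and prime $J$, Bose & Chowla (1962) construct $J$ integers in $[1,J^h]$ whose $h$-element multisets have distinct sums. Use these as scores. A Prouhet–Tarry–Escott solution of size at most $h$ could be padded to size $h$, so $\ell\ge h+1$.

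Write $e^{q_j}=\xi\theta^{y_j}$. If $\deg F\le m$, then $F(\sigma(q))\prod_j(1+e^{q_j})^m$ is a polynomial of degree at most $mJ$ in $\xi$ and at most $mJ^{h+1}$ in $\theta$. For fixed $m$, these polynomials lie in a space of dimension $O(J^{h+2})$.

For $m=h+3$, the space of $F$ has dimension $\binom{J+h+3}{h+3}$, which is larger when $J$ is large. Hence $m_\star\le h+3\le\ell+2$. □

### C.4 COROLLARY 3

An affine recoding preserves $V$, so take the scores $0,\dots,J-1$. Let $c$ attain $\ell$, and put $g(t)=\sum_jc_je^{ijt}$. This function vanishes to order $k$ at zero, so

$$|g(t)|\le2\ell\min\{1,(|t|/t_0)^k\},\qquad t_0=k/(eJ).$$

The lowest nonzero coefficient of $\sum_jc_jz^j$ is an integer. Jensen's formula therefore gives

$$0\le\frac1{2\pi}\int_{-\pi}^{\pi}\log|g(t)|\,dt\le\log(2\ell)-\frac{kt_0}{\pi}.$$

Together with (4), this proves the lower bound.

For $b\in\{0,\dots,H\}^J$, consider the $k$ integers $\sum_jb_j\binom ji$, $0\le i\le r$. They take at most

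$$\prod_{i=1}^k(H+1)\binom Ji\le(H+1)^k(eJ/k)^{k^2}$$

joint values. With $H=\lfloor(eJ/k)^{k^2/(J-k)}\rfloor$, two vectors $b$ have the same values. Their difference lies in $V^\perp$, so $2\ell\le JH$. Now apply (4). □

## D PROOF OF THEOREM 4

Put $\gamma=\kappa-1>0$. In this appendix $|\cdot|$ is the Euclidean norm on vectors, and $\mathrm{pr}$ and $\mathrm{pr}^\perp$ are the orthogonal projections onto $V$ and $V^\perp$. Constants may depend on the fixed experiment, $\Pi$, and $\eta$, but not on $m,u,v$. It suffices to treat small $\eta$.

### D.1 DENSITY OF THE NUISANCE SPACE IN THE TORUS

**Lemma 7.** For almost every scale and every $\eta>0$, there is $C$ with the following property. For $0<\varepsilon\le1$, every $\theta\in\mathbb R^J$ is congruent modulo $2\pi\mathbb Z^J$ to $q+\theta'$, where

$$q\in V,\qquad |q|\le C\varepsilon^{-\gamma-\eta},\qquad |\theta'|\le\varepsilon .$$

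*Proof.* We first show that, almost everywhere,

$$|\mathrm{pr}\,c|\ge c_0|c|^{-\gamma-\eta}\quad\text{for all }c\in\mathbb Z^J\setminus\{0\},\tag{11}$$

for some $c_0>0$. Restrict the scores to a product of disjoint compact intervals. Countably many such boxes suffice. On a box, $|\mathrm{pr}\,c|$ is comparable to $\max_{0\le i\le r}|\sum_jc_jy_j^i|$. This is bounded below if $\sum_jc_j\ne0$, or if $c$ has at most $r+1$ nonzero entries.

For any remaining $c$, let $S$ index its $r$ largest entries in modulus. If $\mathbf y$ and $\mathbf y'$ agree outside $S$, then

$$\sum_jc_j(y_j^i-y_j'^{\,i})=\sum_{j\in S}A_{ij}\,c_j(y_j-y_j'),\qquad 1\le i\le r.$$

Here $A_{ij}$ is the average of $it^{i-1}$ between $y_j$ and $y_j'$. The determinant of $A$ is $r!$ times an average of Vandermonde determinants of one sign, so $A^{-1}$ is uniformly bounded. By Fubini's theorem, the scores with $|\mathrm{pr}\,c|\le t$ have measure at most $Ct^r/\prod_{j\in S}|c_j|$.

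Sum this bound over $H\le\|c\|_\infty<2H$. The largest entry is determined by the others and contributes a factor at most $1/H$. Each other entry in $S$ contributes $O(\log2H)$, and each entry outside $S$ contributes $O(H)$. For $t=H^{-\gamma-\eta}$, the total is

$$O\big(t^rH^{J-r-1}(\log2H)^{r-1}\big)=O\big(H^{-r\eta}(\log2H)^{r-1}\big).$$

This is summable over dyadic $H$. The Borel–Cantelli lemma, together with $\ell=\infty$ almost everywhere, proves (11) simultaneously for all rational $\eta>0$.

Khinchine's flatness theorem (see Kannan & Lovász, 1988) provides a constant $w_J$ such that a convex body $K\subset\mathbb R^J$ contains an integer point whenever $\max_K\langle c,\cdot\rangle-\min_K\langle c,\cdot\rangle\ge w_J$ for all nonzero integer $c$. Apply it to

$$K=\frac1{2\pi}\Big(\theta+\{q\in V:|q|\le R\}+\{\theta':|\theta'|\le\varepsilon\}\Big).$$

Its width in direction $c$ is $(R|\mathrm{pr}\,c|+\varepsilon|c|)/\pi$. The second term suffices when $|c|\ge\pi w_J/\varepsilon$. Otherwise the first suffices by (11), with $R=C\varepsilon^{-\gamma-\eta}$. □

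### D.2 EXPONENTIAL SUMS AND PROPAGATION OF SMALLNESS

Let $\mathcal E_M$ consist of the sums

$$G(z)=\sum_{\alpha\in\{0,\dots,M\}^J}g_\alpha e^{\langle\alpha,z\rangle}$$

with complex coefficients. This space is invariant under complex translations. Put $\|G\|=\sup_{i\mathbb R^J}|G|$ and $A=JM$. Fourier inversion gives $|g_\alpha|\le\|G\|$. The maximum principle gives $|G(z)|\le\|G\|e^{A|\operatorname{Re}z|}$. By Bernstein's inequality, $G$ is $A\|G\|$-Lipschitz on $i\mathbb R^J$.

**Lemma 8.** For each dimension $D$ there is $C_D$ with the following property. Suppose $H$ is entire on $\mathbb C^D$ and $|H(z)|\le e^{A|z|}$. If $0<\rho\le R$ and $T\ge C_D(1+AR)$ is an integer, then

$$\sup_{|z|\le R}|H(z)|\le(C_DR/\rho)^T\operatorname{avg}_{B_\rho}|H|+2^{-T},$$

where $B_\rho$ is the real ball of radius $\rho$ centered at zero.

*Proof.* Let $p$ be the Taylor polynomial of degree below $T$. Cauchy's estimate at radius $T/A$ gives $|H(z)-p(z)|\le2(eA|z|/T)^T$ when $A|z|\le T/2$.

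Expand $p$ in products of Legendre polynomials on the cube inscribed in $B_\rho$. There are at most $T^D$ coefficients, each at most $(2T)^D$ times the average of $|p|$ on that cube. The Legendre polynomial of degree $k$ is bounded by $(3t)^k$ on the complex disc of radius $t\ge1$. Thus, for some $C_0=C_0(D)\ge1$,

$$\sup_{|z|\le R}|p|\le(C_0R/\rho)^T\operatorname{avg}_{B_\rho}|p|.$$

Replacing $p$ by $H$ on both sides adds at most $4(C_0eAR/T)^T$. This is at most $2^{-T}$ once $T\ge8C_0eAR$. □

### D.3 ALIASES BELOW THE RESOLUTION SCALE

Let $B\subset V$ be an open ball, with center $q^0$, on which the density of $\Pi$ is bounded below. Take $G\in\mathcal E_m$ with $\|G\|=1$, and put $A=Jm$.

Apply Lemma 7 with $\varepsilon=1/(2A)$ to a point where $G$ attains its norm. The Lipschitz bound gives $q^*\in V$ with

$$|q^*|\le Cm^{\gamma+\eta},\qquad |G(iq^*)|\ge\tfrac12 .$$

Now apply Lemma 8 on the complexification of $V$ to $H(z)=e^{-A|q^0|}G(q^0+z)$. Take $\rho$ to be the radius of $B$ and $R=\rho+|q^0|+Cm^{\gamma+\eta}$. Then $|H(iq^*-q^0)|\ge e^{-AR}/2$. Choose an admissible $T=O(m^{\kappa+\eta})$ with $2^{-T}\le e^{-AR}/4$. For large $m$, the lemma and homogeneity yield

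$$\operatorname{avg}_B|G|\ge\exp(-m^{\kappa+2\eta})\,\|G\|\qquad\text{for all }G\in\mathcal E_m.\tag{12}$$

For a polynomial $F$ of degree at most $m$, put $G(z)=F(\sigma(z))\prod_j(1+e^{z_j})^m\in\mathcal E_m$. Then

$$F(s)=\sum_\alpha g_\alpha s^\alpha(\mathbf 1-s)^{m\mathbf 1-\alpha}.$$

The gradient of $F$ is therefore at most $e^{Cm}\|G\|$ on a fixed bounded set, and $|L(F)|\le|d|e^{Cm}\|G\|$. Also $|G|\le e^{Cm}|F\circ\sigma|$ on $B$. By (12),

$$|L(F)|\le|d|\exp(Cm+m^{\kappa+2\eta})\int|F(\sigma(q))|\,d\Pi .$$

Condition (9) holds when $|d|\le\exp(-m^{\kappa+3\eta})$ and $m$ is large. Since $\eta$ is arbitrary, Lemma 5(b) proves part (i). □

### D.4 CONVOLUTION LEAVES THE NUISANCE SPACE

Reduce $u_0$ so that $\lambda\sigma(h)$ stays in a compact subset of $(0,1)^J$ for $h\in\mathcal Q$. Define

$$\zeta(h)=\operatorname{logit}(\lambda\sigma(h)).$$

**Lemma 9.** There are $c,u_0>0$ and $z^0\in\mathbb R^J$ such that the following holds for distinct $u,v\in[-u_0,u_0]$. If $h^1,\dots,h^J$ are independent with law $\Pi$, the law of $\sum_k\zeta(h^k)$ dominates $c$ times Lebesgue measure on the ball of $\mathbb R^J$ with center $\mathrm{pr}\,z^0+d\,\mathrm{pr}^\perp z^0$ and radius $c|d|$.

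*Proof.* Write $\zeta(h)=h+d\,\xi_{u,v}(h)$. The function $\xi$ is analytic in $(u,v,h)$. With $\bar y=\psi'(0)$,

$$\xi_{0,0}(h)_j=(y_j-\bar y)(1+e^{h_j}).$$

Put $\Xi_{u,v}=\mathrm{pr}\,\zeta+\mathrm{pr}^\perp\xi_{u,v}$ and $S_d=\mathrm{pr}+d\,\mathrm{pr}^\perp$. Then $\zeta=S_d\Xi_{u,v}$.

The ranges of the derivatives of $\Xi_{0,0}$ at points of $B$ span $\mathbb R^J$. Indeed, if a vector $b$ annihilates them all, then

$$\langle\mathrm{pr}\,b,h\rangle+\sum_j(\mathrm{pr}^\perp b)_j(y_j-\bar y)e^{h_j}$$

is constant on $B$. The forms $h\mapsto h_j$ are distinct and nonzero on $V$, because $r\ge1$. Linear independence of exponentials and polynomials gives $\mathrm{pr}\,b=0$ and $b_j(y_j-\bar y)=0$ for all $j$. Thus $b$ has at most one nonzero entry and is orthogonal to $\mathbf 1$, so $b=0$.

It follows that $(h^1,\dots,h^J)\mapsto\sum_k\Xi_{0,0}(h^k)$ is a submersion at some point of $B^J$. Let $z^0$ be its value there. Complete this map by linear coordinates to a local diffeomorphism. By the inverse function theorem with parameters and change of variables, the law of $\sum_k\Xi_{u,v}(h^k)$ dominates a fixed multiple of Lebesgue measure on a fixed ball around $z^0$, for all small $u,v$.

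Finally, take $u_0\le1/2$. Then $0<|\det S_d|\le1$ and the least singular value of $S_d$ is $|d|$. Applying $S_d$ proves the claim. □

### D.5 NO ALIASES ABOVE THE RESOLUTION SCALE

Suppose $P^m_{u,\Pi}=P^m_{v,\Pi'}$ with $d\ne0$. Put

$$M=\lfloor m/(2J)\rfloor,\qquad A=JM,\qquad W(z)=\prod_j(1+e^{z_j})^{2M}.$$

Let $\mu$ be the image of $\Pi$ under $\zeta$, weighted by $1/W$. Let $\nu$ be $\Pi'$ weighted by $1/W$.

**Step 1: convolve the matching moments.** Apply (8) to $s^\alpha(\mathbf 1-s)^{2M\mathbf 1-\alpha}$. This gives

$$\int e^{\langle\alpha,z\rangle}\,d\mu=\int e^{\langle\alpha,z\rangle}\,d\nu\qquad\text{for all }\alpha\in\{0,\dots,2M\}^J.$$

These integrals multiply under convolution, so the same equalities hold for $\mu^{*J}$ and $\nu^{*J}$. For $G\in\mathcal E_M$, the function $|G|^2$ on $\mathbb R^J$ is a linear combination of these exponentials. Hence

$$\int|G|^2\,d\mu^{*J}=\int|G|^2\,d\nu^{*J}.\tag{13}$$

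The measure $\nu^{*J}$ has mass at most one and is supported in a fixed bounded subset of $V$. Also $W\le e^{CM}$ on $\zeta(\mathcal Q)$.

Put $z_1=d\,\mathrm{pr}^\perp z^0$. For $q\in V$, apply (13) to $G(\cdot+iq-\mathrm{pr}\,z^0)$. Lemma 9 and Cauchy–Schwarz give

$$\operatorname{avg}_{z\in B_{c|d|}}|G(iq+z_1+z)|\le e^{CM}|d|^{-J/2}\sup_{h\in V,\ |h|\le C}|G(iq+h)|.\tag{14}$$

**Step 2: choose a highly vanishing sum.** Use only exponents with $\sum_j\alpha_j=M$. There are at least $M^{J-1}/(J-1)!$ of them, and the resulting sums satisfy $G(z+t\mathbf 1)=e^{Mt}G(z)$.

Vanishing to order $N$ at zero along $V$ therefore imposes at most $N^r$ linear conditions. For a small constant $c_1>0$, there is such a sum with

$$N=\lfloor c_1M^\kappa\rfloor,\qquad \|G\|=1 .$$

For $z$ in the complexification of $V$, Schwarz's lemma at radius $N/A$ gives

$$|G(z)|\le(eA|z|/N)^N\le e^{-N}\qquad\text{if }|z|\le N/(e^2A).\tag{15}$$

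This last radius has order $M^\gamma$.

**Step 3: reach the maximum.** Put $\varepsilon=M^{-1+\eta}$. Use Lemma 7 with an exponent slack $\eta'$ so small that $(1-\eta)(\gamma+\eta')<\gamma$. It gives $q\in V$ and $\theta'\in\mathbb R^J$ with

$$|q|=o(M^\gamma),\qquad |\theta'|\le\varepsilon,\qquad |G(iq+i\theta')|=1.$$

For large $M$, (15) bounds the supremum in (14) by $e^{-N}$.

Apply Lemma 8 on $\mathbb C^J$ to

$$H(z)=e^{-A|z_1|}G(iq+z_1+z),\qquad \rho=c|d|,\qquad R=\varepsilon+|z_1|+c|d|.$$

We have $|H(i\theta'-z_1)|\ge e^{-AR}$. Choose an admissible $T\le C(M^\eta+M|d|)$ with $2^{-T}\le e^{-AR}/2$. Then

$$\tfrac12e^{-AR}\le(C/|d|)^T\,e^{CM-N}\,|d|^{-J/2}.$$

Take logarithms. Since $AR\le CM$ and $|d|\log(C/|d|)$ is bounded,

$$N\le CM+CM^\eta\log(C/|d|).$$

Finally, $N$ has order $M^\kappa$ with $\kappa>1$. For large $m$, we conclude that $|d|<\exp(-m^{\kappa-2\eta})$. Since $\eta$ is arbitrary, part (ii) follows.

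Taking $u=\Delta$ with $v=-\Delta$ in part (i), and with any $v\le0$ in part (ii), proves (7). □
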